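# A Note on Amari's Conjecture and the Communication Cost of Divergences

Claude

*Autonomous unpublished manuscript*

**Amari (2009) conjectured that every information monotone divergence is a function of an *f*-divergence, and Liang (2016) gave a counterexample built from two *f*-divergences. We characterize, under regularity assumptions, when finitely many are enough. Let two parties each hold part of the alphabet and send continuous real functions of their data. Total masses are free, and the number of messages must not grow with the alphabet. If a monotone divergence is continuous in the weights of the letters, vanishing weights included, then $k$ numbers sent in one direction suffice to evaluate it exactly if and only if it is a function of $k$ *f*-divergences. If it is real-analytic, again including vanishing weights, then a bounded two-way exchange suffices if and only if it is determined by boundedly many adaptively chosen *f*-divergences: $k$ messages can be replaced by at most $(k+1)^3/2$ of them. Examples show that adaptivity is necessary and that analyticity cannot be weakened to smoothness.**

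## 1 Introduction

Information monotonicity, the requirement that coarse graining never increase a divergence, is the usual reason for preferring *f*-divergences in estimation, learning, and inference. The argument needs a second assumption, decomposability: the divergence must be a sum with one term for each letter. On three or more letters, the two assumptions together single out the *f*-divergences (Csiszár, 1974; Pardo & Vajda, 1997; Amari, 2009). Amari proposed that little changes without the second one:

> **Conjecture** (Amari, 2009). Every information monotone divergence is a function of an *f*-divergence.

This is false (Polyanskiy & Verdú, 2010; Jiao, Courtade, No, Venkat, & Weissman, 2014; Liang, 2016). The counterexample of Liang (2016), however, has the form $D_2+D_1^2$ with two *f*-divergences $D_1,D_2$. It thus leaves the underlying question open: which monotone divergences are made from finitely many *f*-divergences?

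In this note, we replace decomposability by its operational content. A decomposable divergence can be evaluated with little communication when the letters are stored in two places. We show that this property, with arbitrary continuous messages and no additive form assumed, already forces the *f*-divergences to appear. Total masses are treated as known throughout.

First, we show how far the conjecture fails. There is an analytic monotone divergence that, on $n\ge4$ letters, is not a function of $2n-3$ *f*-divergences with $C^1$ generators, whereas $2n-2$ always suffice (theorem 1).

Second, for divergences continuous in the weights, we prove that the least number of *f*-divergences needed on all alphabets equals the least number of real values that one party must send to the other (theorem 2). The case $k=1$ says exactly when the conjecture holds in this class.

Third, and this is the main result, we allow the parties to interact. If an analytic monotone divergence can be evaluated with $k$ messages on every alphabet, then it is determined by at most $(k+1)^3/2$ *f*-divergences, each chosen in view of the values of the preceding ones (theorem 3). The converse holds with two messages per *f*-divergence. The proof also shows that the Chernoff information needs linearly many messages.

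The closest earlier results that we know come from other fields. Shorrocks (1984) characterized the inequality indices that can be aggregated from one index value per subgroup, together with sizes and means. This is close to the case $k=1$ of theorem 2. For Boolean functions of the form $g(x\oplus y)$, Montanaro and Osborne (2009) proved an analogue of theorem 2, and Hatami, Hosseini, and Lovett (2018) proved an analogue of theorem 3 by additive combinatorics. For real messages, Abelson (1980) and Luo and Tsitsiklis (1991) obtained lower bounds under differentiability assumptions on the messages. The question of aggregating an *f*-divergence over independent factors, rather than over blocks of letters, is treated by Cruz, Calmon, and Yu (2026).

## 2 Monotone Divergences and Their Basic Properties

**2.1 Divergence.** Let $\mathcal M_n=(0,\infty)^n$, and let $\mathcal P_n\subset\mathcal M_n$ consist of the probability vectors. A divergence $D[\mathbf p:\mathbf q]$ is nonnegative, vanishes exactly when $\mathbf p=\mathbf q$, and has a positive-definite quadratic approximation there. We take it to be given for all $n$, either on the spaces $\mathcal M_n$ or on the spaces $\mathcal P_n$. Theorems 2 and 3 hold in both settings, and all examples are on $\mathcal P_n$. The *totals* of a pair are $\sum_i p_i$ and $\sum_i q_i$.

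**2.2 *f*-Divergence.** For a convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$, put

$$D_f[\mathbf p:\mathbf q]=\sum_i p_if(u_i),\qquad u_i=\frac{q_i}{p_i}.$$

Any convex function takes this form once a supporting line at $1$ is subtracted, and this changes the sum only by a function of the totals. We call $f$ *standard* if it is strictly convex and $C^2$, with $f(1)=f'(1)=0$ and $f''(1)=1$.

**2.3 Information Monotonicity.** An ordered partition of the letters gives a pair $\overline{\mathbf p},\overline{\mathbf q}$ by summation over its classes. We call $D$ *monotone* if

$$D[\mathbf p:\mathbf q]\ge D[\overline{\mathbf p}:\overline{\mathbf q}],$$

with equality whenever $u_i$ is constant on each class. Strict inequality in the other cases is not required.

**2.4 The Ratio Measure.** By merging letters of equal ratio, we see that a monotone divergence has the form

$$D[\mathbf p:\mathbf q]=F(\mu),\qquad \mu=\sum_ip_i\delta_{u_i}. \tag{2.1}$$

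We call $p_i$ the *weight* of letter $i$. The totals are $\int d\mu$ and $\int u\,d\mu$, and $D_f=\int f\,d\mu$. Placing two blocks of letters side by side adds their measures.

Let $C$ be the convex set of all measures that occur in equation 2.1. Let $V$ be the space of finitely supported signed measures on $(0,\infty)$ with both totals zero. For a finite set $R$, let $C_R$ and $V_R$ consist of the elements supported in $R$, and let $C_R^\circ$ consist of the measures in $C$ with support exactly $R$. Call $R$ *ample* if it contains $\frac12$, $1$, and $2$. Then $C_R^\circ$ is nonempty, convex, dense in $C_R$, and open in the directions of $V_R$.

Put

$$v_u=\delta_u-(2-u)\delta_1-(u-1)\delta_2\in V.$$

Every $v\in V$ equals $\sum_uv(\{u\})v_u$. Hence every linear functional $\ell$ on $V$ can be written as

$$\ell(v)=\int g\,dv,\qquad g(u)=\ell(v_u). \tag{2.2}$$

A *spread* is a positive multiple of $s\delta_a+(1-s)\delta_b-\delta_{sa+(1-s)b}$, where $0<s<1$ and $a\neq b$. Adding a spread can be undone by merging two letters, so

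$$F(\mu+\kappa)\ge F(\mu)\quad\text{if $\kappa$ is a spread and }\mu,\ \mu+\kappa\in C. \tag{2.3}$$

**2.5 Two Regularity Conditions.** We say that $D$ is *continuous in the weights* if $F$ is continuous on every $C_R$.

We say that $D$ is *analytic* if, for every $n$, the function

$$(\mathbf p,\mathbf u)\mapsto F\Big(\sum_{i=1}^np_i\delta_{u_i}\Big) \tag{2.4}$$

agrees near each point of its domain with a real-analytic function of $2n$ variables. The domain includes the points where some weights $p_i$ are zero. The Kullback-Leibler, α-, Rényi, and Jensen-Shannon divergences are analytic, and so is the counterexample of Liang (2016).

For analytic $D$, the first and second derivatives $dF_\mu(v)$ and $H_\mu(v,v')$ are defined for all $\mu\in C$ and $v,v'\in V$. They may be computed on any ample $R$ that carries $\mu,v,v'$, and they are continuous in $\mu\in C_R$.

For $\ell=dF_\mu$ and for $\ell=H_\mu(v,\cdot)$, the function $g$ in equation 2.2 is real-analytic. Indeed, adjoin a letter of weight zero and ratio $u$. Then $g(u)$ is a derivative of the function 2.4 with respect to the weights, in directions that depend affinely on $u$.

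## 3 How Far the Conjecture Fails

We let the order of a Rényi divergence depend on the pair being compared. On $\mathcal P_n$, set

$$D^*[\mathbf p:\mathbf q]=\frac{1}{1+s}\log\sum_ip_iu_i^{2+s},\qquad s=\sum_ip_i(u_i-1)^2. \tag{3.1}$$

For fixed $s$, the first expression is monotone because $u^{2+s}$ is convex. It is nondecreasing in $s$, being the logarithm of the power mean of order $1+s$ of the $u_i$ under $\mathbf q$. Since $s$ is itself monotone, $D^*$ is monotone. Moreover, $D^*\ge\log(1+s)$, and $D^*=s+O(|\mathbf p-\mathbf q|^3)$ near the diagonal. Thus $D^*$ is an analytic monotone divergence. It can be found from two *f*-divergences, provided that the second is chosen after $s$ is known.

**Theorem 1.**

1. *On $\mathcal P_n$, every monotone divergence is a function of $2n-2$ f-divergences with polynomial generators.*
2. *On $\mathcal P_n$ with $n\ge4$, $D^*$ is not a function of $2n-3$ f-divergences with $C^1$ generators.*
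3. *No finite family of f-divergences determines $D^*$ on all alphabets.*

**Proof.** For part 1, take $f(u)=u^j-1-j(u-1)$ for $j=2,\dots,2n-1$. These give the moments of $\mu$ up to order $2n-1$. The difference of two ratio measures has at most $2n$ atoms. If these moments of the difference vanish, it is zero by the Vandermonde determinant. This is the classical argument behind Prony's method.

For part 2, suppose that $f_1,\dots,f_{2n-3}$ suffice. Consider the map $G$ on $(0,\infty)^{2n}$ with components

$$\sum_ip_ig(u_i),\qquad g\in\{1,u,f_1,\dots,f_{2n-3}\}.$$

The rank of $dG$ depends only on $\mathbf u$. Choose $\mathbf u$ to maximize this rank among vectors with distinct entries and $\min u_i<1<\max u_i$. Then $G$ has constant rank near $(\mathbf p,\mathbf u)$ for every $\mathbf p$.

Since $G$ has only $2n-1$ components, there is a nonzero $(\mathbf a,\mathbf b)\in\mathbb R^{2n}$ such that

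$$\Lambda(g)=\sum_i\big(a_ig(u_i)+b_ig'(u_i)\big)$$

vanishes on all the listed functions. Let $\mathbf p$ be any positive vector with $\sum p_i=\sum p_iu_i=1$. By the constant rank theorem, the vector with $dp_i=a_i$ and $du_i=b_i/p_i$ is tangent to a fiber of $G$, and $D^*$ is constant on that fiber. Differentiating equation 3.1 gives

$$\Lambda(u^{2+s})+\beta\,\Lambda(u^2)=0,\qquad \beta=M'-\frac{M\log M}{1+s}, \tag{3.2}$$

where $M=\sum p_iu_i^{2+s}$ and $M'=\sum p_iu_i^{2+s}\log u_i$.

Now move the first four weights along a short segment that preserves $\sum p_i$, $\sum p_iu_i$, and $s$. Both $M$ and $M'$ are affine on this segment. The function $M$ is not constant, since $s>0$ and the generalized Vandermonde matrix with exponents $0,1,2,2+s$ is nonsingular. Hence $\beta$ is strictly concave on the segment, and equation 3.2 forces $\Lambda(u^2)=0$.

As $\mathbf p$ varies freely, $s$ fills an interval. On that interval,

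$$\sum_i\Big(a_i+(2+s)\frac{b_i}{u_i}\Big)u_i^{2+s}=0.$$

The functions $u_i^s$ and $su_i^s$ of $s$ are linearly independent. So $\mathbf a=\mathbf b=0$, a contradiction.

For part 3, suppose that a finite family suffices. Choose a nonzero $v\in V$ that integrates $u^2$ and all the generators to zero, and an ample $R$ carrying $v$. On $C_R^\circ$, both $s$ and $D^*$ are constant in the direction $v$. Therefore $\int u^{2+s}dv=0$ for an interval of values of $s$, which forces $v=0$. ∎

**Remark 1.** Jiao et al. (2014), for two letters, and Liang (2016), for positive measures on any number of letters, showed that one *f*-divergence is not enough. Part 3 rules out the natural repair of the conjecture with finitely many. Part 1 explains why the question has to be asked with a bound independent of $n$.

## 4 One-Way Summaries and Fixed *f*-Divergences

A *block* is a list $(p_i,q_i)_{i=1}^N$ of positive pairs. We consider inputs made of two blocks of $N$ letters each.

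**Definition 1.** *A divergence $D$ has summaries of dimension $k$ if for every $N$ there is a continuous map $T_N$ from blocks of $N$ letters to $\mathbb R^k$ such that the value of $D$ is determined by $T_N$ of the first block, the totals of the first block, and the whole second block.*

No regularity is required of the rule that recovers $D$. Let $W$ be the set of directions that $F$ does not detect:

$$W=\{v\in V:\ F(\mu+tv)=F(\mu)\text{ whenever }t\in\mathbb R\text{ and }\mu,\ \mu+tv\in C\}.$$

**Lemma 1.** *Let $D$ be monotone and continuous in the weights, with summaries of dimension $k$. Then $W$ is a linear subspace of codimension at most $k$ in $V$.*

**Proof.** For ample $R$, let $W_R$ consist of the $v\in V_R$ such that $F$ is constant on every segment of $C_R^\circ$ with direction $v$. This is a local condition, so $W_R$ is a subspace.

The constancy extends to segments of $C_R$: mix both endpoints with a small proportion of a point of $C_R^\circ$, and use continuity. Consequently, the spaces $W_{R'}\cap V_R$ decrease as $R'\supset R$ grows, and their intersection is $W\cap V_R$. In particular, $W$ is a subspace.

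It is now enough to show that $W_R$ meets every $(k+1)$-dimensional subspace $E\subset V_R$ nontrivially. Indeed, the nonzero spaces $E\cap W_{R'}$ then stabilize as $R'$ grows, so that $E\cap W\ne\{0\}$.

Put $\omega=\sum_{u\in R}\delta_u$. For small $\varepsilon>0$ and $v$ in the Euclidean unit sphere of $E$, the measure $\varepsilon(2\omega+v)$ describes a block of $|R|$ letters. Its totals do not depend on $v$. By the Borsuk-Ulam theorem, a continuous map from the $k$-sphere to $\mathbb R^k$ identifies two antipodal points. So there is a unit vector $e_\varepsilon\in E$ for which the blocks $\varepsilon(2\omega\pm e_\varepsilon)$ have the same summary. Taking $\mu-2\varepsilon\omega$ as the second block, we obtain

$$F(\mu+\varepsilon e_\varepsilon)=F(\mu-\varepsilon e_\varepsilon) \tag{4.1}$$

for every $\mu\in C_R^\circ$ whose weights all exceed $2\varepsilon$.

Let $e_\varepsilon\to e$ along a sequence $\varepsilon\to0$, and suppose that $\mu,\mu+te\in C_R^\circ$ with $t>0$. The weights are bounded away from zero near the segment joining these points. For small $\varepsilon$, repeated use of equation 4.1 therefore gives

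$$F(\mu)=F\big(\mu+2\varepsilon\lfloor t/(2\varepsilon)\rfloor e_\varepsilon\big).$$

The right side tends to $F(\mu+te)$. Hence the unit vector $e$ lies in $E\cap W_R$. ∎

By lemma 1, $F$ depends only on the totals and on at most $k$ integrals. Monotonicity will show that the integrands can be taken convex.

**Theorem 2.** *Let $D$ be monotone and continuous in the weights. Then $D$ has summaries of dimension $k$ if and only if there are f-divergences $D_{f_1},\dots,D_{f_k}$ and a function $\Psi$, all independent of $n$, such that*

$$D[\mathbf p:\mathbf q]=\Psi\Big(\sum_ip_i,\ \sum_iq_i,\ D_{f_1}[\mathbf p:\mathbf q],\dots,D_{f_k}[\mathbf p:\mathbf q]\Big). \tag{4.2}$$

**Proof.** If equation 4.2 holds, the $k$ partial sums over the first block form a continuous summary.

Conversely, lemma 1 gives $\dim V/W\le k$. Let $K$ be the convex cone generated by the spreads, and let $\overline K$ be the closure of its image in $V/W$. We claim that $\overline K$ contains no line.

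Take an ample $R$ so large that $V_R$ maps onto $V/W$. Call $v\in V_R$ *increasing* if $F$ is nondecreasing along every segment of $C_R^\circ$ with direction $v$. By continuity, the increasing vectors form a closed set.

Let $v\in V_R$ be congruent modulo $W$ to some $\kappa\in K$, and let $\mu\in C_R^\circ$. Write $\kappa$ as a finite sum of spreads, all carried by a set $R'\supset R$. Subtracting from $\sum_{u\in R'\setminus R}v_u$ a congruent element of $V_R$, we obtain an element $w\in W\cap V_{R'}$ that is positive on $R'\setminus R$. Thus $\mu'=\mu+\eta w$ lies in $C_{R'}^\circ$ for small $\eta>0$. For all sufficiently small $t>0$, repeated use of equation 2.3 yields

$$F(\mu+tv)=F(\mu'+t\kappa)\ge F(\mu')=F(\mu).$$

This holds at every $\mu\in C_R^\circ$ and $F$ is continuous, so $v$ is increasing.

The map $V_R\to V/W$ is open. It follows that every $v\in V_R$ whose class lies in $\overline K$ is increasing. If the classes of both $v$ and $-v$ lie in $\overline K$, then $v\in W_R$ for all large $R$, and so $v\in W$. This proves the claim.

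In finite dimensions, the dual of a closed convex cone without lines has nonempty interior. Hence the dual space of $V/W$ has a basis of functionals that are nonnegative on all spreads. Write them as $v\mapsto\int f_j\,dv$ by equation 2.2. Nonnegativity on spreads means exactly that $f_j$ is convex, and we normalize $f_j$ as in section 2.2.

Two measures in $C$ with the same totals and the same integrals of all $f_j$ differ by an element of $W$. They therefore have the same value of $F$, which is equation 4.2. ∎

In particular, a monotone divergence on probability distributions that is continuous in the weights satisfies Amari's conjecture if and only if it has summaries of dimension one.

**Remark 2.** Continuity at vanishing weights cannot be omitted. The monotone divergence

$$\sum_ip_i(u_i-1)^2+(\max_iu_i-\min_iu_i)^3$$

has summaries of dimension three. Given $f_1,\dots,f_k$, put $\Gamma=(1,u,u^2,f_1,\dots,f_k)$, and choose an ample $R$ such that $\Gamma(R)$ spans all values of $\Gamma$. We can add to any $\mu\in C_R^\circ$ a small atom beyond $\max R$ and compensate on $R$ so that $\int\Gamma\,d\mu$ is unchanged. The divergence changes, so it is not a function of these *f*-divergences.

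## 5 Two-Way Communication and Adaptive *f*-Divergences

We now give each block to a separate party and tell both parties the totals of both blocks.

**Definition 2.** *In a protocol of length $k$, the parties send $k$ real messages in all. At each step, the totals and the earlier messages determine the speaker and a continuous real function of the speaker's block, and the value of this function is sent. The protocol computes $D$ if the totals and the $k$ messages determine $D$.*

*We say that $D$ is determined by $K$ adaptive f-divergences if one strategy, valid for all $n$, finds $D[\mathbf p:\mathbf q]$ from the totals and at most $K$ values $D_f[\mathbf p:\mathbf q]$. Each $f$ may depend on the totals and the earlier values.*

In both definitions, the dependence on earlier values is arbitrary. For example, $D^*$ has a protocol of length four, although by theorems 1 and 2 it has no summaries of finite dimension.

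Because the messages are only continuous, we measure sets of inputs by topological dimension. We use the following facts about separable metric spaces (Hurewicz & Wallman, 1941, chapters III, IV, and VI):

- Dimension is a topological invariant, does not increase on passing to a subset, and satisfies $\dim(A\times B)\le\dim A+\dim B$ for nonempty $A,B$.
- A subset of $\mathbb R^d$ has dimension at most $d$, with equality exactly when it has an interior point.
- A countable union of compact sets of dimension at most $d$ has dimension at most $d$.
- A continuous real function on a nonempty compact set $A$ of finite dimension has a nonempty fiber of dimension at least $\dim A-1$.

Call a nonempty compact set $A\subset\mathbb R^d$ *$a$-thick* if all its nonempty relatively open subsets have dimension at least $d-a$.

**Lemma 2.** *Let $A$ be $a$-thick, and let $O$ be an open set meeting $A$. Then $A\cap O$ contains an $a$-thick set. For every continuous $g:A\to\mathbb R$, it also contains an $(a+1)$-thick set on which $g$ is constant.*

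**Proof.** We first show that a nonempty compact set $S$ with $\dim S\ge d-a$ contains an $a$-thick set. This is clear if $d-a\le0$. Otherwise, let $S_0$ be the union of the relatively open subsets of $S$ of dimension less than $d-a$. It is a countable union of compact sets of dimension less than $d-a$. Hence the compact set $S\setminus S_0$ is nonempty.

Suppose that an open set $O'$ meets $S\setminus S_0$ in a nonempty set of dimension less than $d-a$. The countable union property gives $\dim(O'\cap S)<d-a$. Then $O'\cap S\subset S_0$, a contradiction. So $S\setminus S_0$ is $a$-thick.

Now intersect $A$ with a small closed ball in $O$ centered on $A$. The intersection has dimension at least $d-a$, and $g$ has a fiber in it of dimension at least $d-a-1$. Apply the preceding argument to these two sets. ∎

The next lemma is the central step. It says that a short protocol forces the Hessians at different points to have linearly dependent ranges.

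**Lemma 3.** *Let $\phi$ be real-analytic on an open convex set $\Omega\subset\mathbb R^d$. Let $Z(z)$ be the range of its Hessian at $z$, and let $\rho=\max_z\dim Z(z)\ge1$. Suppose that parties holding $x,y\in\frac12\Omega$ can compute $\phi(x+y)$ by a protocol of length $k$. Then $\rho\le k$, and*

$$\dim\big(Z(z_0)+\dots+Z(z_k)\big)<(k+1)\rho\quad\text{for all }z_0,\dots,z_k\in\Omega. \tag{5.1}$$

**Proof.** By the constant rank theorem, there is an open ball $\Omega_0\subset\Omega$ on which

$$\nabla\phi=\gamma\circ\pi,$$

where $\pi:\Omega_0\to\mathbb R^\rho$ is a submersion and $\gamma$ is a smooth embedding. For $z\in\Omega_0$, the space $Z(z)$ is the range of $d\gamma$ at $\pi(z)$, so it depends only on $\pi(z)$. Since the Hessian is symmetric, $Z(z)$ is also the row space of $d\pi$ at $z$.

We begin with an observation about subsets $A,B$ of $\frac12\Omega_0$. If $A$ is $a$-thick and $\phi$ is constant on $A+B$, then

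$$\dim\operatorname{span}\{\nabla\phi(x+y):y\in B\}\le a\quad\text{for every }x\in A. \tag{5.2}$$

Otherwise, $a+1$ functions with independent gradients at $x$ would be constant on $A$. Near $x$, the set $A$ would then lie in a manifold of dimension $d-a-1$.

*Proof that $\rho\le k$.* Start with $A=B$ equal to a closed ball in $\frac12\Omega_0$. At each message, use lemma 2 to shrink the speaker's set so that the message is constant on it. At the end, $A$ is $a$-thick and $B$ is $b$-thick with $a+b=k$, and $\phi$ is constant on $A+B$.

Fix $x\in A$. Since $\gamma$ is an embedding, equation 5.2 gives $\dim\pi(x+B)\le a$. Since $\pi$ is a submersion, a nonempty relatively open part of $B$ embeds in $\pi(x+B)\times\mathbb R^{d-\rho}$. Hence $d-b\le a+d-\rho$, that is, $\rho\le k$.

*Proof of equation 5.1.* Suppose that it fails. Place the Hessians at $z_0,\dots,z_k$ side by side. Some minor of order $(k+1)\rho$ of this matrix is then a nonzero analytic function on $\Omega^{k+1}$. So every nonempty open subset of $\Omega_0$ contains $k+1$ points whose spaces $Z$ are independent.

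Call $S\subset\Omega_0$ *wide* if $\pi(S)$ has an interior point. Since $Z$ depends only on $\pi$, every wide set also contains $k+1$ points whose spaces $Z$ are independent. We claim the following for $x\in\frac12\Omega_0$ and $B\subset\frac12\Omega_0$:

> (∗) If $x+B$ is wide, then $x$ has an open neighborhood $O$ such that, for every $k$-thick $A'\subset O$, the set $A'+y$ is wide for some $y\in B$.

To see this, choose $y_0,\dots,y_k\in B$ for which the spaces $Z(x+y_j)$ are independent. The map

$$x'\mapsto\big(\pi(x'+y_0),\dots,\pi(x'+y_k)\big)$$

is a submersion at $x$. It is therefore part of a coordinate system on a neighborhood $O\subset\frac12\Omega_0$ of $x$. In these coordinates, $A'$ lies in

$$\pi(A'+y_0)\times\dots\times\pi(A'+y_k)\times\mathbb R^{d-(k+1)\rho}.$$

If no $A'+y_j$ is wide, each of the first $k+1$ factors has dimension at most $\rho-1$. Then $\dim A'\le d-k-1$, contrary to thickness. This proves (∗).

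For $k$-thick sets $A,B\subset\frac12\Omega_0$, it follows from (∗), lemma 2, and symmetry that the following two properties are equivalent:

$$x+B\text{ is wide for some }x\in A;\qquad A+y\text{ is wide for some }y\in B. \tag{5.3}$$

We run through the protocol again, now preserving these properties. They hold for the initial balls because $\pi$ is an open map. Suppose that the first party is about to speak. Take $x$ from the first property and $O$ from (∗). Lemma 2 gives a set $A'\subset A\cap O$ on which the message is constant, at the cost of one unit of thickness. As there are only $k$ messages, $A'$ is $k$-thick. By (∗), the pair $A',B$ has the second property in 5.3, and hence both. The argument for the second party is the same.

At the end, $\phi$ is constant on $A+B$, and $x+B$ is wide for some $x\in A$. The span in equation 5.2 then contains the image under $\gamma$ of a nonempty open set, and therefore all tangent spaces of that image. Among these are $k+1$ independent spaces $Z$. So the span has dimension at least $(k+1)\rho>k$, which contradicts equation 5.2. ∎

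We can now turn any protocol into a sequence of *f*-divergences.

**Theorem 3.** *Let $D$ be an analytic monotone divergence, and let $k\ge1$. If, for every $N$, a protocol of length $k$ computes $D$ on two blocks of $N$ letters, then $D$ is determined by at most $(k+1)^3/2$ adaptive f-divergences. These can be taken standard and can be requested in at most $k+1$ batches. Conversely, if $D$ is determined by $K$ adaptive f-divergences, then it has a protocol of length $2K$ for every $N$.*

**Proof.** For the converse, each party sends its partial sum for each requested *f*-divergence.

For the direct statement, call *slice* a nonempty set consisting of all measures in $C$ with prescribed totals and prescribed values of finitely many *f*-divergences. A slice $Q$ is convex. Put

$$L=\operatorname{span}(Q-Q),\qquad Z_Q(\mu)=\{H_\mu(v,\cdot)|_L:v\in L\},\qquad \rho(Q)=\sup_{\mu\in Q}\dim Z_Q(\mu).$$

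We shall lower $\rho(Q)$ with every batch.

*Step 1.* We show that $\rho(Q)\le k$ and that, if $\rho(Q)\ge1$,

$$\dim\big(Z_Q(\mu_0)+\dots+Z_Q(\mu_k)\big)<(k+1)\rho(Q)\quad\text{for all }\mu_0,\dots,\mu_k\in Q. \tag{5.4}$$

A failure of either assertion is witnessed by a nonzero determinant with entries $H_{\mu_j}(v,v')$, involving finitely many $\mu_j\in Q$ and $v,v'\in L$. Choose $R$ so large that $Q_R=Q\cap C_R$ contains these measures and $\operatorname{span}(Q_R-Q_R)$ contains these vectors. By continuity, we may move the $\mu_j$ into the relative interior of $Q_R$ while keeping the determinant nonzero.

All measures in this relative interior have the same support, say of size $N$. Fix one of them, $\mu_*$, and set

$$\Omega=\operatorname{relint}Q_R-\mu_*,\qquad \phi(z)=F(\mu_*+z).$$

For $x,y\in\frac12\Omega$, the measures $\frac12\mu_*+x$ and $\frac12\mu_*+y$ describe blocks of $N$ letters with fixed totals. The protocol for $D$ therefore computes $\phi(x+y)$.

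If $\rho(Q)>k$, the determinant gives a Hessian of $\phi$ of rank greater than $k$, contrary to lemma 3. If equation 5.4 fails, the largest Hessian rank of $\phi$ is exactly $\rho(Q)$, and the determinant contradicts equation 5.1.

*Step 2.* The integrals of any $e$ functions $g_1,\dots,g_e$ of class $C^2$ can be found from the totals and $e+1$ standard *f*-divergences. Indeed, choose $h$ with

$$h''=1+\sum_{i=1}^e|g_i''|.$$

The functions $h,h+g_1,\dots,h+g_e$ have positive continuous second derivatives. Each becomes standard after subtracting its tangent at $1$ and rescaling.

*Step 3.* Suppose that the values obtained so far place the input in a slice $Q$ with $\rho=\rho(Q)\ge1$. Choose a longest list $\mu_1,\dots,\mu_j\in Q$ for which

$$U=Z_Q(\mu_1)+\dots+Z_Q(\mu_j)$$

has dimension $j\rho$. By equation 5.4, we have $j\le k$. By maximality, every $\mu\in Q$ satisfies

$$\dim Z_Q(\mu)<\rho\quad\text{or}\quad Z_Q(\mu)\cap U\neq\{0\}. \tag{5.5}$$

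By section 2.5, the elements of $U$ are given by integration against analytic functions. By step 2, one batch of at most $k\rho+1$ standard *f*-divergences gives these integrals for a basis of $U$.

Let $Q'\subset Q$ be the resulting slice. Every element of $U$ vanishes on $L'=\operatorname{span}(Q'-Q')$. For $\mu\in Q'$, the space $Z_{Q'}(\mu)$ is contained in the restriction of $Z_Q(\mu)$ to $L'$. By equation 5.5, this restriction has dimension less than $\rho$. Hence $\rho(Q')\le\rho-1$, whatever the values in the batch were.

*Step 4.* Starting from the slice given by the totals, we reach a slice $Q$ with $\rho(Q)=0$ after at most $k$ batches. Fix $\mu_*\in Q$. The second derivative of $F$ vanishes along every segment in $Q$, so

$$F(\mu)=F(\mu_*)+dF_{\mu_*}(\mu-\mu_*)\quad\text{for all }\mu\in Q.$$

By section 2.5 and step 2, two more standard *f*-divergences determine $F(\mu)$.

The strategy refers only to slices of $C$, so it does not depend on $n$. The number of *f*-divergences used is at most

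$$\sum_{\rho=1}^k(k\rho+1)+2=\frac{k^2(k+1)}2+k+2\le\frac{(k+1)^3}{2}.\qquad∎$$

Thus a bounded protocol for two blocks yields one for any number of blocks, with boundedly many messages from each. It also yields a way to evaluate $D$ in $k+1$ passes over the letters with $O(k^3)$ real registers.

Lemma 3 also gives lower bounds, even for a divergence obtained by optimizing over a single parameter.

**Corollary 1.** *For $N\ge4$, every protocol that computes the Chernoff information*

$$-\log\min_{0\le t\le1}\sum_ip_i^{1-t}q_i^t$$

*on two blocks of $N$ letters has length at least $N-2$.*

**Proof.** Let $R$ consist of $N$ ratios different from $1$, with some on each side of $1$. On $C_R^\circ$, put $\phi(\mu)=\min_t\int u^td\mu$. The integral is strictly convex in $t$ and equals $1$ at $t=0$ and $t=1$. So the minimizer $t=t(\mu)$ lies in $(0,1)$, and it is analytic by the implicit function theorem. With

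$$\ell_t(v)=\int u^t\log u\,dv,\qquad c=\int u^t(\log u)^2d\mu,$$

we find that $dt=-\ell_t/c$ and that the Hessian of $\phi$ is $-\ell_t\otimes\ell_t/c$.

The second derivative of $u^t\log u$ has only one zero. By Rolle's theorem, this function agrees with an affine function at no more than three points. Hence $\ell_t\ne0$ on $V_R$. It follows that $\rho=1$ and that $t(\mu)$ fills an interval.

If $v\in V_R$ is annihilated by $\ell_t$ for all $t$ in that interval, then $v=0$. So there are $\dim V_R=N-2$ independent Hessian ranges. Apply lemma 3 to blocks in $\frac12C_R^\circ$, as in step 1 above. Equation 5.1 gives $k+1>N-2$. ∎

**Remark 3.** Theorem 3 is false if the function 2.4 is only assumed to be $C^\infty$. Choose smooth functions $b_j$ with values in $[0,1]$ and disjoint compact supports in $(1,2)$, such that $b_j(1+2^{-j})=1$. Let $\psi$ be smooth, zero on $(-\infty,\frac12]$, and positive elsewhere. On probability distributions, set

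$$F(\mu)=\int(u-1)^2d\mu+\sum_{j\ge1}c_j\,\psi\Big(\int b_j\,d\mu\Big).$$

Let $c_j>0$ decrease so fast that the series converges with all derivatives for every $n$, and that $\sum_jc_j\max_{[0,1]}|\psi'|\max|b_j''|<2$. Each term of the series vanishes near the diagonal, and $dF_\mu$ is integration against a convex function. So $F$ defines a smooth monotone divergence.

Ten messages compute it. A party with block measure $x$ forms the numbers

$$e_j=\max\Big(0,\ \int b_j\,dx-\frac12\int dx\Big),$$

of which at most one is nonzero. The continuous messages $\sum_je_j/j$ and $\sum_je_j/j^2$ reveal which one, if any. Only the indices revealed by the two parties can contribute to the series. Each party then sends its integrals of $(u-1)^2$ and of these at most two functions $b_j$.

However, no bounded number of adaptive *f*-divergences determines $F$. Let $\lambda$ be the uniform distribution on $I=[\frac12,\frac32]$, and answer every request as for the measure $0.6\,\delta_1+0.4\,\lambda$. Let $\Gamma=(1,u,u^2,f_1,\dots,f_K)$ include the generators requested up to any stage. A linear functional that is nonnegative on $\Gamma(I)$ and vanishes at $\int\Gamma\,d\lambda$ vanishes on all of $\Gamma(I)$. So $\int\Gamma\,d\lambda$ lies in the relative interior of the convex cone generated by $\Gamma(I)$.

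For every $u$ close enough to $1$, there is therefore a finitely supported $\nu_u\ge0$ with

$$0.6\,\Gamma(u)+\int\Gamma\,d\nu_u=0.6\,\Gamma(1)+0.4\int\Gamma\,d\lambda.$$

All the measures $0.6\,\delta_u+\nu_u$ lie in $C$, agree with the answers, and have the same first term in $F$. The series is zero for $u=1$ and positive for $u=1+2^{-j}$.

**Remark 4.** For differentiable messages, the bound $\rho\le k$ in lemma 3 is due to Abelson (1980). Luo and Tsitsiklis (1991) showed that this bound can be far from the truth, by proving a linear lower bound for finding a root of a polynomial whose coefficients are shared additively. Corollary 1 is a result of the same kind for continuous messages. The idea of maintaining thick sets of inputs through a protocol comes from Raz and McKenzie (1999), and that of using a rank to measure progress from Nisan and Wigderson (1995). The Borsuk-Ulam theorem, used in lemma 1, is a standard tool for lower bounds on continuous encodings (DeVore, Howard, & Micchelli, 1989).

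## 6 Conclusion

Information monotonicity alone does not reduce a divergence to finitely many *f*-divergences. We have shown that the missing condition is a bound on communication that does not depend on the alphabet. With the totals given, one-way summaries of dimension $k$ correspond exactly to $k$ fixed *f*-divergences when the divergence is continuous in the weights. Bounded two-way protocols correspond to boundedly many adaptive *f*-divergences when it is analytic. All of these results concern exact evaluation. We do not know whether the cubic bound in theorem 3 can be made linear.
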